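\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bfseries On the Capacity of Heat Conduction: Waterfilling for the Convex Ginzburg--Landau Lattice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heat conducting body is regarded as a channel from its initial state to its state at a later time. The body is modeled by the conservative Ginzburg--Landau dynamics on a lattice torus of any dimension $d$, with a uniformly convex potential whose second and third derivatives are bounded. This channel is nonlinear, and its only noise is thermal. For amplitude-limited inputs with integer total, and for inputs of fixed mean and polynomially subextensive energy, we show that on the diffusive time scale the capacity is given to leading order by waterfilling over the modes of Fourier's heat equation. The relevant diffusivity is the smallest thermodynamic diffusivity accessible to the transmitter, and a strong converse holds. Under a fixed amplitude limit, the capacity per site after microscopic time $t$ is asymptotic to an explicit multiple of $t^{-d/2}(\ln t)^{1+d/2}$, uniformly over all bodies of side at least $\sqrt t$. The proofs rest on a hydrodynamic limit for differences of nearby trajectories whose error is relative to the difference.
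\end{abstract}

\section{Introduction}\label{Section_I}
In Fourier's theory \cite{Fourier}, heat conduction with diffusivity $D$ on the unit torus damps the $k$th mode of the initial profile by the factor $\exp(-4\pi^2DT|k|^2)$ within time $T$. The profile is thus gradually forgotten. Hammerich \cite{Ham2011} takes this informal loss of information as his point of departure. He defines a \emph{heat channel}, a linear filter built from a heat kernel and followed by white Gaussian noise, and obtains its capacity by waterfilling in the manner of Gallager \cite{Gallager}. Related results hold for large classes of linear time-varying filters \cite{FS}, \cite{Ham2016}, \cite{Jung}. In all of them, linearity and additive noise are assumed.

A conducting body has neither property. Its constituents interact nonlinearly, and its noise is generated by the same motion that carries the heat. One may therefore ask how much information the body itself retains, and whether waterfilling has any bearing on the answer. We settle this to leading order for the conservative Ginzburg--Landau model \cite{Fritz}, \cite{GPV}, a standard microscopic model of nonlinear diffusion, when the potential is uniformly convex with bounded second and third derivatives. Suppose that the initial values are confined to a fixed interval and that their conserved total is an integer. After macroscopic time $T$, a body of $N$ sites then retains
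\begin{equation}
 \frac{\omega_d}{d+2}\,\frac{(\ln N)^{1+d/2}}{(8\pi^2D_*T)^{d/2}}\left(1+O\big((\ln N)^{-1/2}\big)\right)\label{intro}
\end{equation}
nats. Here $\omega_d$ is the volume of the unit ball and $D_*$ is the minimum of the thermodynamic diffusivity over the interval. This is the waterfilling capacity of Fourier's equation. A receiver who sees the complete microscopic state gains nothing, to leading order, over one who sees $O((\ln N)^{d/2})$ Fourier coefficients. Th.~\ref{ThCap} gives the precise statement, and Th.~\ref{ThSite} gives the capacity per site of an arbitrarily large body.

The closest information-theoretic work is that of Goldfeld, Bresler, and Polyanskiy \cite{GBP}, who studied the same storage problem for the stochastic Ising model and obtained orders of magnitude. We know of no earlier result that determines the leading constant for a nonlinear diffusive system.

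Hydrodynamic limits \cite{Fritz}, \cite{GPV}, including quantitative ones \cite{GOVW}, do not by themselves yield \eqref{intro}. Capacity depends on signals of size $N^{-1/2}$, the level of thermal fluctuations. Out of equilibrium, these fluctuations were identified by Chang and Yau in dimension one \cite{CY}. For $d\ge5$ they are smaller even than the discretization error of the lattice. We avoid approximating trajectories to this accuracy. Instead, we approximate the \emph{difference} of two trajectories with a small \emph{relative} error (Th.~\ref{ThLin}), an estimate that can be iterated down to any polynomially small scale.

Several ideas are borrowed. The commutation of linearization with homogenization, proved with the help of Meyers' estimate \cite{Meyers}, comes from the elliptic theory of Armstrong, Ferguson, and Kuusi \cite{AFK}. Our covering and cone arguments are adapted from the theory of attractors and inertial manifolds \cite{DO}, \cite{FST}, \cite{Temam}. For $\varepsilon$-entropy per unit volume of a deterministic equation, see \cite{CE}. Information is measured in nats throughout.

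\section{The Microscopic Heat Channel}\label{Section_II}
Let $\Tor=(\mathbb{Z}/L\mathbb{Z})^d$ and $N=L^d$. Put $\langle f,g\rangle=N^{-1}\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. All $L^p$ norms on $\Tor$ are normalized in the same way. Let $V$ be a smooth function with
\[
 0<a_-\le V''\le a_+<\infty,\qquad \sup|V'''|<\infty .
\]
\begin{definition}
The \emph{microscopic heat channel} maps $\psi\in\mathbb{R}^\Tor$ to the value $\phi_T$ of the solution of
\begin{equation}
 \mathrm{d}\phi_t(x)=L^2\sum_{y\sim x}\big[V'(\phi_t(y))-V'(\phi_t(x))\big]\dd t+\sqrt2\,L\sum_{y\sim x}\mathrm{d}B_{xy},\quad\phi_0=\psi,\label{GL}
\end{equation}
where $B_{xy}=-B_{yx}$ are standard Brownian motions, independent for different edges.
\end{definition}

Fix a number $B\ge2$. We consider two sets $\X$ of admissible inputs.
\begin{itemize}
\item[(A)] \emph{Amplitude constraint.} All $\psi(x)$ lie in a closed interval $I\subset[-B,B]$ of length $h\ge N^{-1/2}$, and $\sum_x\psi(x)$ is an integer.
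\item[(E)] \emph{Energy constraint.} $\psi$ has a given mean $m\in[-B,B]$ and $\|\psi-m\|\le h$, where $N^{-1/2}\le h\le N^{-1/B}$.
\end{itemize}
The total $\sum_x\psi(x)$ is conserved exactly, so without some restriction it would carry infinite information. In both cases we call $S=Nh^2$ the input energy.

The capacity $\Cp$ is the supremum of $I(\psi;\phi_T)$ over finitely supported laws on $\X$. By $M(\epsilon)$ we denote the largest number of messages that can be sent in one channel use with average error probability at most $\epsilon$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,V,B$. The side $L$ is always assumed large.

\subsection{Modes and Differences of Trajectories}
Let $(Af)(x)=L^2\sum_{y\sim x}(f(x)-f(y))$. This operator has the eigenvalues $\lambda_k=4L^2\sum_i\sin^2(\pi k_i/L)$, $k\in\mathbb{Z}^d\cap(-L/2,L/2]^d$, and
\begin{equation}
 16|k|^2\le\lambda_k\le4\pi^2|k|^2,\qquad\lambda_k=4\pi^2|k|^2+O(|k|^4/L^2).\label{eig}
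\end{equation}
Let $\Hs$ be the space of functions of mean zero, with the Hilbert norm $\|w\|_*=\langle w,A^{-1}w\rangle^{1/2}\le\|w\|/4$. On $\Hs$, at most $C\lambda^{d/2}$ eigenvalues are $\le\lambda$. Distances and diameters refer to $\|\cdot\|_*$ and to configurations of equal mean.

The noise in \eqref{GL} is additive, so every noise path defines a flow $\Phi_{s,t}$ for all initial values at once. For a coefficient $a_t(x)\in[a_-,a_+]$, let $U^a_{s,t}$ be the solution operator on $\Hs$ of
\begin{equation}
 \partial_tw=-A(aw).\label{lin}
\end{equation}
The difference $w=\phi-\phi'$ of two trajectories with the same noise solves \eqref{lin} with $a=\int_0^1V''(\phi'+vw)\dd v$. Every solution in $\Hs$ satisfies
\begin{equation}
 \|w_t\|_*^2+2\int_s^t\langle aw,w\rangle\dd\tau=\|w_s\|_*^2.\label{energy}
\end{equation}
In particular, $U^a_{s,t}$ and $\Phi_{s,t}$ are contractions.

\subsection{Thermal Noise}
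On a hyperplane of fixed mean, with the metric of $\Hs$, Eq.~\eqref{GL} is the Langevin equation for the convex function $N^{-1}\sum_xV(\phi(x))$. Its noise has variance $2/N$ per unit time and direction. The log-Harnack and local Poincar\'e inequalities for such diffusions \cite[Chs.~4,~5]{BGL} state that the transition laws $P_t(\psi)$ satisfy
\begin{equation}
 \KL\big(P_t(\psi)\,\|\,P_t(\psi')\big)\le\frac{N\|\psi-\psi'\|_*^2}{4t},\qquad \Var f(\phi_t)\le\frac{2t}{N}.\label{harnack}
\end{equation}
The second inequality holds for deterministic input and any $f$ that is 1-Lipschitz for $\|\cdot\|_*$. Moreover, It\^o's formula gives
\[
 \frac{\mathrm d}{\mathrm dt}\E\|\phi_t-\psi\|_*^2\le-2\E\langle\phi_t-\psi,V'(\phi_t)\rangle+2\le-a_-\E\|\phi_t-\psi\|^2+C(1+\|\psi\|^2),
\]
whence
\begin{equation}
 \E\|\phi_t-\psi\|_*^2+\int_0^t\E\|\phi_s\|^2\dd s\le Ct(1+\|\psi\|^2).\label{moment}
\end{equation}

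\subsection{Diffusivity and Linearization of the Channel}
For $m\in\mathbb{R}$, let $\sigma(m)$ be the number for which the probability density $p_m(z)\propto e^{\sigma(m)z-V(z)}$ has mean $m$. Integration by parts gives $\int V'p_m=\sigma(m)$. The \emph{thermodynamic diffusivity} is
\[
 D(m)=\sigma'(m)=1/\Var(p_m).
\]
By the Poincar\'e and Cram\'er--Rao inequalities, $a_-\le D\le a_+$. The third central moments of the uniformly log-concave densities $p_m$ are bounded, so $D$ is Lipschitz. We put
\[
 D_*=\min_{I}D\quad\text{under (A)},\qquad D_*=D(m)\quad\text{under (E)}.
\]

Let $\Psi_t$ be the flow of the nonlinear heat equation $\partial_tu=-A\sigma(u)$ on $\Tor$. Differences of its solutions again solve an equation \eqref{lin}. By the maximum principle, $\Psi_t$ preserves $I^\Tor$.

\begin{theorem}[Linearization]\label{ThLin}
There are constants $b\ge1$ and $c_0>0$ with the following property. Let $\|\psi\|_\infty\le B$, $\phi_\tau=\Phi_{0,\tau}\psi$, $u_\tau=\Psi_\tau\psi$, and $\bar U=U^{D(u)}$. Let $L^{-c_0}\le\delta\le\frac12$, $s\ge0$, and $s+2\delta^2\le t\le1/\delta$. Then there is an event of probability at least $1-C\delta$, determined by the noise up to time $t$, on which the following holds. For all $\chi,\chi'$ within distance $\delta^b$ of $\phi_s$, the difference $w_\tau=\Phi_{s,\tau}\chi-\Phi_{s,\tau}\chi'$ satisfies
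\begin{equation}
 \|w_t-\bar U_{s+\delta^2,t}\,g\|_*\le C\delta\|w_s\|_*\quad\text{for some $g\in\Hs$ with }\|g\|_*\le\|w_s\|_*.\label{lin1}
\end{equation}
If $\psi$ is a constant $m$, then also
\begin{equation}
 \|w_t-e^{-(t-s)D(m)A}w_s\|_*\le C\delta\big(1+(t-s)^{-1/2}\big)\|w_s\|_*.\label{lin2}
\end{equation}
\end{theorem}
\begin{proof}[Proof:] See Appendix~B.\end{proof}

No lower bound on $\|w_s\|_*$ is required, and $\chi,\chi'$ may depend on the noise.

\section{Channel Capacity, and Optimal Signaling}\label{Section_III}
In this section and the next we assume that
\begin{equation}
 (\ln N)^{-B}\le T\le B\ln N,\label{range}
\end{equation}
and we use the parameters
\[
 J=\lceil\sqrt{\ln N}\rceil,\qquad K=(J^2/T)^{d/2},\qquad r=T/J,\qquad\delta=e^{-3BJ}.
\]
The number $K\ge c$ is the order of the number of active modes. Observe that $K$, $T$, $1/T$ are bounded by powers of $J$, and that every fixed power of $\delta$ is $N^{-o(1)}$. Thus Th.~\ref{ThLin} applies to each of the intervals $[jr,(j+1)r]$, $0\le j<J$. For a given $\psi$, all $J$ events occur with probability at least $1-e^{-2J}$.

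\subsection{Waterfilling Theorem}
Define
\[
 W(\Lambda)=\sum_{k\in\mathbb{Z}^d\setminus\{0\}}\big(\Lambda-4\pi^2D_*T|k|^2\big)^+ .
\]
For $\Lambda\le B\ln N$, only $O(K)$ terms contribute, and they have $T|k|^2=O(J^2)$. Hence $W(\Lambda)$ changes by $O(JK)$ if $\Lambda$ is changed by $O(J)$, if $D_*T$ is multiplied by $1+O(1/J)$, or if $4\pi^2|k|^2$ is replaced by $\lambda_k$. We refer to this as the \emph{stability} of $W$.

\begin{theorem}\label{ThCap}
Assume \eqref{range} and fix $\epsilon\in(0,1)$. For large $L$, both $\Cp$ and $\ln M(\epsilon)$ are equal to
\begin{equation}
 W(\tfrac12\ln S)+\begin{cases}O(JK+\ln N)&\text{under (A)},\\ O(JK)&\text{under (E)}.\end{cases}\label{cap}
\end{equation}
If in addition $T\le B$, then under either constraint both are equal to
\begin{equation}
 \frac{\omega_d}{d+2}\,\frac{(\ln S)^{1+d/2}}{(8\pi^2D_*T)^{d/2}}+O\left(\frac{(\ln N)^{(d+1)/2}}{T^{d/2}}\right).\label{closed}
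\end{equation}
\end{theorem}
\begin{proof}[Proof:]
The lower bound in \eqref{cap} is proved in Section~\ref{Signaling} and the upper bound in Section~\ref{Converse}. Let $T\le B$. Then $\ln N\le J^2=O(JK)$. The summand of $W$ is a function of $k\in\mathbb{R}^d$ with Lipschitz constant $O(J)$, and it is $O(J^2)$ at $k=0$. So the sum differs by $O(JK)$ from the integral, which is $\frac{2\omega_d}{d+2}\Lambda^{1+d/2}(4\pi^2D_*T)^{-d/2}$. This gives \eqref{closed}.
\end{proof}

To see that \eqref{cap} is a waterfilling formula, take parallel Gaussian channels with unit noise, gains $e^{-4\pi^2D_*T|k|^2}$, $k\ne0$, and total energy $S$. Their capacity is $W(\frac12\ln\nu)$, where the water level $\nu$ solves
\[
 \sum_{k\ne0}\big(\nu-e^{8\pi^2D_*T|k|^2}\big)^+=S.
\]
If $W(\frac12\ln S)>0$, then $cS/K\le\nu\le2S$, and by stability this capacity is $W(\frac12\ln S)+O(JK)$. Otherwise it is at most $\frac12$.

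At late times the theorem resolves the individual subchannels. Under (E), with $S=N^\gamma$, $0<\gamma<1$, and $T=\tau\ln N$, it gives
\[
 \frac{\Cp}{\ln N}\longrightarrow\sum_{k\ne0}\Big(\frac\gamma2-4\pi^2D(m)\,\tau|k|^2\Big)^+ .
\]

\subsection{Optimal Signaling}\label{Signaling}
The transmitter superposes a weak band-limited signal on a constant profile of nearly minimal diffusivity. The next lemma shows that the outputs stay as spread out as Fourier's equation predicts.

\begin{lemma}\label{LemPack}
Let $0\le\Lambda\le B\ln N$. There are a probability law $\pi$ on $\X$, a projection $\Pi$ onto Fourier modes with $0<|k|\le CJ/\sqrt T$, and an event of probability at least $1-e^{-2J}$ on which
\[
 \sup_y\ \pi\big\{\psi:\|\Pi\Phi_{0,T}\psi-y\|_*\le he^{-\Lambda}\big\}\le e^{-W(\Lambda)+CJK}.
\]
\end{lemma}
\begin{proof}[Proof:]
Under (A), choose $m\in I$ such that $Nm$ is an integer, $m$ is at least $h/J$ away from the endpoints, and $D(m)\le D_*+C/J$. This is possible because $D$ is Lipschitz. Under (E), $m$ is given.

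Let $q=\lfloor\Lambda/(4\pi^2D(m)T)\rfloor$. If $q=0$, then $W(\Lambda)=O(JK)$ and there is nothing to prove. Otherwise let $E\subset\Hs$ be spanned by the modes with $0<|k|^2\le q$, let $\Pi$ project onto $E$, and let $n=\dim E=O(K)$. Let $\pi$ be the law of $m+g$, where $g$ is uniform on the ball of radius $R_0=h\delta^b/(2B)\le\delta^b$ in $E$. Since $\|g\|_\infty\le J^CR_0\le h/J$, these inputs are admissible.

Take the intersection of the $J$ events of Th.~\ref{ThLin} for the constant input $m$. By contraction, all our trajectories stay within $\delta^b$ of the one started at $m$. Let $w^j$ be the difference of any two of them at time $jr$, and put $\Gamma=e^{-rD(m)A}$. By \eqref{lin2},
\begin{equation}
 \|w^{j+1}-\Gamma w^j\|_*\le\delta'\|w^j\|_*,\qquad\delta'=e^{-2BJ}.\label{step}
\end{equation}

By \eqref{eig}, the eigenvalues of $A$ are at most $4\pi^2q$ on $E$ and at least $4\pi^2q+1$ on its orthogonal complement in $\Hs$. Put $\beta=e^{-4\pi^2qrD(m)}\ge e^{-BJ}$. Then $\Gamma\ge\beta$ on $E$, and $\Gamma\le\beta e^{-rD(m)}$ on the complement. Suppose that $w^j$ lies in the cone $\|(1-\Pi)w\|_*\le\|\Pi w\|_*$. Then \eqref{step} gives
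\begin{align*}
 \|\Pi w^{j+1}\|_*&\ge(\beta-2\delta')\|\Pi w^j\|_*,\\
 \|(1-\Pi)w^{j+1}\|_*&\le(\beta e^{-rD(m)}+2\delta')\|\Pi w^j\|_*.
\end{align*}
Because $4\delta'\le\beta(1-e^{-rD(m)})$, the cone also contains $w^{j+1}$. It contains $w^0$, hence every $w^j$. Using \eqref{step} again, we get
\begin{equation}
 \|\Gamma^{-1}\Pi w^{j+1}\|_*\ge(1-2\delta'/\beta)\|\Pi w^j\|_*\ge(1-1/J)\|\Pi w^j\|_*.\label{expand}
\end{equation}

Let $Y$ be the compact set of inputs in the support of $\pi$ that satisfy the inequality in the lemma, and let $Y_j=\Pi\Phi_{0,jr}Y\subset E$. By \eqref{expand}, $Y_j$ is the image of $\Gamma^{-1}Y_{j+1}$ under a map with Lipschitz constant $(1-1/J)^{-1}$. Therefore
\[
 \mathrm{vol}\,Y_0\le4^n(\det\Gamma|_E)^{-J}\,\mathrm{vol}\,Y_J.
\]
The set $Y_J$ lies in a ball of radius $he^{-\Lambda}$. Dividing by the volume of the ball of radius $R_0$, we obtain
\[
 \pi(Y)\le(8B\delta^{-b})^n\exp\Big[-\sum_{0<|k|^2\le q}\big(\Lambda-D(m)T\lambda_k\big)\Big].
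\]
The prefactor is $e^{O(JK)}$, and the stability of $W$ completes the proof.
\end{proof}

\textit{Proof of the lower bound in Th.~\ref{ThCap}:}
Put $\Lambda=\frac12\ln S-J$ and $\rho=he^{-\Lambda}=e^JN^{-1/2}$. With $C$ as in Lem.~\ref{LemPack}, let $M=\lfloor\exp(W(\Lambda)-CJK-2J)\rfloor$. If $\Lambda<0$ or $M<2$, the bound is trivial.

Draw codewords $\psi_1,\dots,\psi_M$ independently from $\pi$. Let $y_i$ be the expectation of $\Pi\phi_T$ given the input $\psi_i$. Suppose that message $i$ is sent. By \eqref{harnack}, $\E\|\Pi\phi_T-y_i\|_*^2\le CTK/N$. For $j\ne i$, condition on the noise and on $\psi_j$, and apply Lem.~\ref{LemPack} to $\psi_i$ with $y=y_j$. Chebyshev's inequality and the union bound show that
\begin{equation}
 \|\Pi\phi_T-y_i\|_*\le\rho/8,\qquad\|\Pi\phi_T-y_j\|_*>\rho\quad\text{for all }j\ne i,\label{decode}
\end{equation}
except with probability $(CTK+2)e^{-2J}\le e^{-J}$.

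Fix a code with this average failure probability. Nearest neighbor decoding succeeds whenever \eqref{decode} holds. Hence $M(\epsilon)\ge M$, and Fano's inequality gives $\Cp\ge(1-e^{-J})\ln M-\ln2$. The claim follows by stability.\hfill$\Box$

\begin{remark}\label{RemRobust}
The decoder tolerates an error of size $\rho/4$ in $\Pi\phi_T$. In particular, Th.~\ref{ThCap} remains true if white Gaussian noise of bounded variance per site is added to the output.
\end{remark}

\section{Rate Distortion for a Related Source, and the Converse}\label{Section_IV}
\subsection{Description of the Final State}
Regard $\phi_T$ as a source that must be described to an observer who knows the noise but not the input. Suppose that the description is to have accuracy $he^{-\Lambda}$ with probability at least $\frac12$. By Lem.~\ref{LemPack}, there is an input law for which this takes $W(\Lambda)-O(JK)$ nats. We now prove a matching upper bound for all inputs. It holds at every polynomial accuracy, including accuracies far below the thermal level.

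Let $n_0$ be the number of admissible totals, so that $n_0\le3BN$ under (A) and $n_0=1$ under (E).

\begin{theorem}\label{ThRD}
Assume \eqref{range} and let $0\le\Lambda\le B\ln N$. For each noise path on $[0,T-r]$ there are a set $G\subset\X$ and a partition of $\X$ into cells such that:
\begin{itemize}
\item[(a)] every fixed $\psi\in\X$ belongs to $G$ with probability at least $1-e^{-2J}$;
\item[(b)] on each cell the mean is constant, and the image of the cell at time $T-r$ has diameter at most $he^{-\Lambda}$;
\item[(c)] $G$ consists of at most $n_0e^{W(\Lambda)+CJK}$ cells, and $\X\setminus G$ of at most $n_0e^{CJ^2K}$ cells.
\end{itemize}
\end{theorem}

We begin with a rough estimate that uses only convexity.

\begin{lemma}\label{LemRough}
For every noise path and every $\vartheta>0$, a set of diameter at most $R$ at time $s$ can be split into at most $\exp(C\vartheta^{-d/2})$ parts whose images at time $s+\vartheta$ have diameter at most $R/e$.
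\end{lemma}
\begin{proof}[Proof:]
Let $\Pi$ project onto the modes in $\Hs$ with eigenvalue at most $\lambda=2/(a_-\vartheta)$. By \eqref{lin} and \eqref{energy}, the difference $w$ of two trajectories from the set satisfies
\[
 \|\Pi(w_\tau-w_{\tau'})\|_*\le a_+\sqrt\lambda\int_{\tau'}^\tau\|w\|\le C\sqrt{(\tau-\tau')/\vartheta}\;R,\qquad s\le\tau'\le\tau.
\]
Choose a grid of $O(1)$ times in $[s,s+\vartheta]$, so fine that this is at most $R/8$ between consecutive grid times. Split the set so that at every grid time the $\Pi$-image of each part has diameter at most $R/8$. This takes at most $\exp(C\,\mathrm{rank}\,\Pi)$ parts.

Within a part, $\|\Pi w\|_*\le R/4$ throughout the interval. By \eqref{energy},
\[
 \partial_\tau\|w\|_*^2\le-2a_-\lambda\big(\|w\|_*^2-R^2/16\big).
\]
Thus $\|w_{s+\vartheta}\|_*^2\le(\frac1{16}+e^{-4})R^2\le e^{-2}R^2$.
\end{proof}

\textit{Proof of Th.~\ref{ThRD}:}
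Under (A), let $G$ consist of those $\psi$ whose events in Th.~\ref{ThLin} occur for all intervals $[jr,(j+1)r]$, $1\le j\le J-2$. Under (E), let $G=\X$ if these events occur for the constant input $m$, and $G=\emptyset$ otherwise. This gives (a).

Split $\X$ according to the total and to membership in $G$. Each piece has diameter at most $h$. To the pieces outside $G$, apply Lem.~\ref{LemRough} on $\lceil BJ^2\rceil$ equal subintervals of $[0,T-r]$. This proves the assertions on $\X\setminus G$.

To the pieces of $G$, apply Lem.~\ref{LemRough} on $\lceil\ln(2B\delta^{-b})\rceil=O(J)$ equal subintervals of $[0,r]$. At the price of a factor $e^{O(JK)}$, we obtain cells whose images at time $r$ have diameter at most $\min\{h,\delta^b\}$. In each of the next $J-2$ intervals we shall reduce the diameters by the factor $e^{-\Lambda'}$, where $\Lambda'=\Lambda/(J-2)\le2BJ$.

Consider a cell whose image at time $s=jr$ has diameter at most $R\le\delta^b$, and fix one member. Under (A), use this member as the reference $\psi$ in Th.~\ref{ThLin}. Under (E), use the constant $m$, which is allowed because $h\le\delta^b$. In either case $D(u)\ge D_*$. Put $\eta=e^{-\Lambda'}/8$, so that $C\delta\le\eta$. By \eqref{lin1}, at time $s+r$ all differences from the fixed member lie within $\eta R$ of the image of the ball of radius $R$ under $\bar U_{s+\delta^2,s+r}$.

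Let $s_1\ge s_2\ge\dots$ be the singular values of this operator on $\Hs$. The map $w\mapsto A(D(u)w)$ is symmetric on $\Hs$, with quadratic form $\langle D(u)w,w\rangle\ge D_*\|w\|^2$. Its trace on any $n$-dimensional subspace is therefore at least $D_*\Sigma_n$, where $\Sigma_n$ is the sum of the $n$ smallest eigenvalues of $A$ on $\Hs$. Liouville's formula for $n$-dimensional volumes gives
\[
 s_1\cdots s_n\le\exp\big(-(r-\delta^2)D_*\Sigma_n\big).
\]

Let $n$ be the number of $s_i>\eta$. By volume comparison, the ellipsoid with semiaxes $s_1R,\dots,s_nR$ has an $\eta R$-net of at most $\prod_{i\le n}(3s_i/\eta)$ points. The other semiaxes are at most $\eta R$. Hence the image of the cell is covered by that many balls of radius $3\eta R$, which have diameter less than $e^{-\Lambda'}R$. The logarithm of their number is at most
\[
 n(\Lambda'+\ln24)-(r-\delta^2)D_*\Sigma_n\le\sum_{k\ne0}\big(\Lambda'+4-(r-\delta^2)D_*\lambda_k\big)^+ .
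\]
Multiply by the number $J-2$ of steps. Since $(J-2)(r-\delta^2)=T(1+O(1/J))$, the result is $W(\Lambda)+O(JK)$ by stability.\hfill$\Box$

\subsection{The Converse}\label{Converse}
\textit{Proof of the upper bound in Th.~\ref{ThCap}:}
Use Th.~\ref{ThRD} with $\Lambda=\frac12\ln S+J$, and let $\omega$ be the noise up to time $T-r$. Only finitely many inputs occur, so their partition can be chosen measurably in $\omega$. The images of the cells have diameter at most $e^{-J}N^{-1/2}$. Apply \eqref{harnack} to the remaining time $r$. Given $\omega$, the output laws of two inputs in the same cell have relative entropy at most $e^{-2J}/(4r)\le e^{-J}$.

Let $Z$ be the cell of the input. By (a), (c), and stability,
\begin{equation}
 H(Z\,|\,\omega)\le W(\tfrac12\ln S)+\ln n_0+O(JK).\label{label}
\end{equation}
Since $\psi$ and $\omega$ are independent,
\[
 I(\psi;\phi_T)\le I(\psi;\phi_T\,|\,\omega)\le H(Z\,|\,\omega)+I(\psi;\phi_T\,|\,Z,\omega)\le H(Z\,|\,\omega)+e^{-J}.
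\]
This bounds $\Cp$.

Now take a code with $M$ messages. By Pinsker's inequality, the conditional output laws in a cell are within $e^{-J/2}$ of one of them in total variation. The decoding sets are disjoint. Hence the conditional success probabilities of $M'$ messages in one cell sum to at most $1+M'e^{-J/2}$. The average success probability is thus at most
\[
 e^{-2J}+e^{-J/2}+n_0e^{W(\Lambda)+CJK}/M .
\]
This bounds $M(\epsilon)$ for every $\epsilon<1$.\hfill$\Box$

\section{Capacity per Site of a Large Body}\label{Section_V}
We now remove the lower bound on $T$ in \eqref{range}. The natural time variable is then the microscopic time $t=L^2T$, and the body may be arbitrarily large compared with the diffusion length $\sqrt t$.

\begin{theorem}\label{ThSite}
Assume (A) with a fixed interval $I$. As $t=L^2T\to\infty$, uniformly in $L\ge\sqrt t$,
\[
 \frac{\Cp}{N}=\frac{\omega_d}{d+2}\,\frac{(\frac d2\ln t)^{1+d/2}}{(8\pi^2D_*t)^{d/2}}\left(1+O\big((\ln t)^{-1/2}\big)\right),
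\]
where the implied constant depends only on $d,V,I$.
\end{theorem}
\begin{proof}[Proof:]
Put $\ell=\lceil\sqrt t(\ln t)^8\rceil$ and $\varrho=\lceil\sqrt t(\ln t)^2\rceil$, and take $B\ge20$. If $L\le\ell\ln t$, the claim is contained in \eqref{closed}. So let $L>\ell\ln t$.

From now on time is microscopic, and $J,K,S,W,\Pi,\rho$ refer to the torus of side $\ell$ read at time $t$. Write $W_0=W(\frac12\ln S)$. By the closed form of $W_0$ in \eqref{closed}, it suffices to prove that
\begin{equation}
 \Cp=(L/\ell)^d\big(W_0+O(JK)\big).\label{goal}
\end{equation}

\emph{Localization.}
For a cube $Q\subset\Tor$ of side $\ell$, let $\phi^Q$ be the dynamics on $Q$ with periodic boundary conditions. It uses the given Brownian motions on the edges of $Q$ and new ones on the wrap-around edges. Call the distance of a site from $\Tor\setminus Q$ its depth. Suppose that $\phi^Q$ and $\phi$ start with values in $I$ that agree at all sites of depth at least $\varrho/2$. We claim that
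\begin{equation}
 \E\big(\phi_s(x)-\phi^Q_s(x)\big)^2\le e^{-c(\ln t)^2},\qquad s\le t,\quad\mathrm{depth}(x)\ge\varrho.\label{local}
\end{equation}

Eq.~\eqref{lin} preserves positivity. Each process therefore lies between those started at the two endpoints of $I$, whose laws are translation invariant. By \eqref{moment}, $\int_0^t\E\phi_s(y)^2\dd s\le Ct$ at every site. Then $\E\phi_s(y)^2\le Ct^2$ for $s\le t$ by \eqref{GL}. The same bounds hold for $\phi^Q$.

Near $x$, the difference $w=\phi-\phi^Q$ satisfies $\partial_s|w|\le\Delta(a|w|)$, where $\Delta$ is the lattice Laplacian. Let
\[
 \zeta(y)=\big(e^{-|y-x|_1/\sqrt t}-\varepsilon_0\big)^+,\qquad\varepsilon_0=e^{-\varrho/(3\sqrt t)}.
\]
Then $\Delta\zeta\le C\zeta/t+C\varepsilon_0$ on the ball $O=\{|y-x|_1\le\varrho/3+1\}$, and $\Delta\zeta=0$ elsewhere. Gronwall's inequality for $\sum\zeta|w|$ gives $|w_s(x)|\le C\varepsilon_0\int_0^t\sum_O|w|$. This proves \eqref{local}.

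\emph{Lower bound.}
Choose $\lfloor L/\ell\rfloor^d-1$ disjoint cubes of side $\ell$. Write independent messages into them with the code of Section~\ref{Signaling}. Give the other sites fixed values in $I$ with integer sum. By independence, $\Cp$ is at least the sum over the cubes of the mutual information between the message and $\phi_t$.

Fix a cube $Q$. Its decoder needs the Fourier coefficients of $\phi^Q_t$ for $|k|\le\kappa$, where $\kappa=CJ\ell/\sqrt t$ is of order $(\ln t)^{17/2}$ and $K$ is of order $\kappa^d$. By \eqref{local}, the contribution of the sites of depth at least $\varrho$ can be read from $\phi_t$.

Split the other sites of $Q$ into $d$ sets, such that $|x_j|\le\varrho$ modulo $\ell$ on the $j$th set. There, expand $\exp(2\pi ik_jx_j/\ell)$ in powers of $x_j/\varrho$ up to degree $(\ln t)^3$. Since $\kappa\varrho/\ell=O((\ln t)^{5/2})$, the remainder is at most $e^{-(\ln t)^3}$, and the coefficients have absolute sum $\exp O((\ln t)^{5/2})$. It is therefore enough to know, on each of the $d$ sets, the sums
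\[
 \sum_x\phi_t^Q(x)\,(x_j/\varrho)^n\exp\Big(\frac{2\pi i}{\ell}\sum_{j'\ne j}k_{j'}x_{j'}\Big),\qquad n\le(\ln t)^3,\quad|k_{j'}|\le\kappa,
\]
with real and imaginary parts rounded to multiples of $e^{-(\ln t)^3}$.

These sums have expected modulus at most $t^C$. The rounded values thus have total entropy $O(\kappa^{d-1}(\ln t)^6)=O(K)$. Together with $\phi_t$ they determine $\Pi\phi_t^Q$ to within $\rho/4$, except with probability at most $1/t$. Apply Remark~\ref{RemRobust} and Fano's inequality, and subtract the entropy of this side information. Each cube contributes at least $W_0-O(JK)$, which gives the lower bound in \eqref{goal}.

\emph{Upper bound.}
Cut $\Tor$ into a grid of $p=(L/\ell)^d(1+O(1/\ln t))$ boxes with sides between $\ell/2$ and $\ell-6\varrho$. Number them so that consecutive boxes are adjacent, and let $Q_i$ be a cube of side $\ell$ centered at the $i$th box. Average the indicators of the boxes over translations of at most $\varrho$ in each coordinate. This gives a partition of unity $\chi_i$ with $|\nabla\chi_i|\le1/\varrho$, where $\chi_i$ is supported at depth at least $\varrho$ in $Q_i$.

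Start $\phi^{Q_i}$ from the restriction of the input, changed within $I$ at depth less than $\varrho/2$ so that its total is an integer. Let $t'=t-t/J$, and let $\omega$ be all the noise up to time $t'$. Let $Z$ record the cell of Section~\ref{Converse} for each of the $p$ small systems, together with the integer parts of
\[
 \sum_{j\le i}\sum_x\chi_j(x)\phi_{t'}(x),\qquad i=1,\dots,p.
\]
The increments of these integers have expected modulus at most $t^C$, hence entropy $O(\ln t)$. By \eqref{label}, $H(Z|\omega)\le p(W_0+O(JK))$. It remains to show that $I(\psi;\phi_t|Z,\omega)\le p$.

Take two inputs that are conditionally independent copies of $\psi$ given $(Z,\omega)$, and let $w$ be the difference of their states at time $t'$. The last recorded integer is the total, so $w$ has mean zero. Convexity of relative entropy and \eqref{harnack}, in microscopic units, give
\[
 I(\psi;\phi_t|Z,\omega)\le\frac{J}{4t}\,\E\,\mathcal{E}(w),\qquad\mathcal{E}(w)=\sup_f\frac{(\sum_xfw)^2}{\sum_{\rm edges}(\nabla f)^2}.
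\]

Given $f$, let $f_i$ be its mean on $Q_i$. Let $\gamma_i^2$ be the sum of $(\nabla f)^2$ over the edges of $Q_i\cup Q_{i+1}$, with $Q_{p+1}=Q_p$. The oscillation of $f$ on this set is at most $C\ell^{1/2}\gamma_i$. The numbers $m_i=\sum_{j\le i}\sum_x\chi_jw$ satisfy $|m_i|\le1$ and $m_p=0$, and
\[
 \sum_xfw=\sum_i\sum_x\chi_i(f-f_i)w+\sum_{i<p}(f_i-f_{i+1})m_i.
\]

Let $w^{(i)}$ be the corresponding difference in the $i$th small system. On the small torus, Th.~\ref{ThRD}(b) gives $\mathcal{E}(w^{(i)})\le\ell^2e^{-2J}$. By the Poincar\'e inequality, the gradient of $\chi_i(f-f_i)$ has Euclidean norm at most $C(\ell/\varrho)\gamma_i$. Each of the two inputs is by itself independent of $\omega$. So \eqref{local} shows that $e_i=\sum_x\chi_i|w-w^{(i)}|$ has $\E e_i^2\le1$. Altogether,
\[
 \Big|\sum_xfw\Big|\le C\sum_i\gamma_i\Big(\frac{\ell^2}{\varrho}e^{-J}+\ell^{1/2}(1+e_i)\Big).
\]
The cubes have bounded overlap. The Cauchy--Schwarz inequality now gives $\E\,\mathcal{E}(w)\le Cp(\ell^4\varrho^{-2}e^{-2J}+\ell)\le pt/J$. This proves \eqref{goal}.
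\end{proof}

\section*{Appendix}
\appendix

\section{A Hydrodynamic Limit with Polynomial Rate}
The following estimate is a quantitative form of the argument in \cite{GPV}; cf.\ also \cite{GOVW}. Any polynomial rate would serve our purpose.

\begin{lemma}\label{LemHydro}
For all $\psi\in\mathbb{R}^\Tor$ and $t\ge0$,
\[
 \E\|\Phi_{0,t}\psi-\Psi_t\psi\|_*^2\le C(1+t)L^{-1/2}(1+\|\psi\|^2).
\]
\end{lemma}
\begin{proof}[Proof:]
We use the Poincar\'e, Talagrand, and logarithmic Sobolev inequalities \cite[Chs.~4,~5,~9]{BGL}. For a probability measure $\nu\propto e^{-H}$ on a Euclidean space with $\nabla^2H\ge a_-$, they read
\begin{equation}
\begin{gathered}
 \Var_\nu f\le\frac1{a_-}\int|\nabla f|^2\dd\nu,\\
 \mathsf{W}_2^2(\mu,\nu)\le\frac2{a_-}\KL(\mu\|\nu)\le\frac1{a_-^2}\int\Big|\nabla\ln\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\Big|^2\dd\mu,
\end{gathered}\label{BE}
\end{equation}
where $\mathsf{W}_2$ is the quadratic Wasserstein distance.

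Put $\kappa=1+\|\psi\|^2$ and $s_0=L^{-1/2}$. Estimate \eqref{moment} holds for $\Psi$ as well, by the same computation. This proves the lemma for $t\le s_0$, so let $t>s_0$.

\emph{Entropy.}
Let $\nu\propto\exp(-\sum_xV(\phi(x)))$ be the invariant measure on the hyperplane through $\psi$, and let $f_s$ be the density of $\phi_s$ with respect to $\nu$. By symmetry and \eqref{BE}, $\int\|\phi\|^2\dd\nu\le C\kappa$. Averaging \eqref{harnack} over $\psi'\sim\nu$ gives $\KL(P_s(\psi)\|\nu)\le CN\kappa/s$. Hence $\E\|\phi_t\|^2\le C\kappa/s_0$ by \eqref{BE}.

For an edge $e=xy$, write $\partial_e=\partial/\partial\phi(x)-\partial/\partial\phi(y)$. The relative entropy decreases at the rate $L^2\sum_e\E(\partial_e\ln f_s)^2$, so
\begin{equation}
 \int_{s_0}^t\sum_e\E(\partial_e\ln f_s)^2\dd s\le\frac{CN\kappa}{L^2s_0}.\label{fisher}
\end{equation}

\emph{Replacement.}
Let $Q$ be a cube of side $\ell=\lfloor\sqrt L\rfloor$ with $n=\ell^d$ sites, and denote averages over $Q$ by a bar. Under $\nu$, given the values outside $Q$, the law inside is $\nu_m\propto\exp(-\sum_QV)$ on a hyperplane $\bar\phi=m$. The function $\overline{V'(\phi)}$ has Euclidean Lipschitz constant $a_+n^{-1/2}$, so its variance under $\nu_m$ is at most $C/n$. Its mean $\sigma_Q(m)$ has the derivative
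\[
 \sigma_Q'(m)=\E_{\nu_m}\overline{V''(\phi)}-n\,\Var_{\nu_m}\overline{V'(\phi)}=O(1).
\]
Under the product of the densities $p_m$ we have $\E\,\sigma_Q(\bar\phi)=\sigma(m)$ and $\E(\bar\phi-m)^2\le C/n$. Hence $|\sigma_Q-\sigma|\le Cn^{-1/2}$. It follows that
\[
 F_Q=\overline{V'(\phi)}-\sigma(\bar\phi)
\]
satisfies $\E_{\nu_m}F_Q^2\le C/n$ for every $m$.

Couple the conditional law of $\phi_s$ on $Q$ optimally with $\nu_m$. Use \eqref{BE} and the inequality $|v|^2\le C\ell^2\sum_{xy\subset Q}(v_x-v_y)^2$ for vectors of sum zero. This gives
\[
 \E F_Q(\phi_s)^2\le\frac Cn+\frac{C\ell^2}{n}\sum_{e\subset Q}\E(\partial_e\ln f_s)^2.
\]
Put $F_s(x)=F_{x+Q}(\phi_s)$. Average over $x$, use \eqref{fisher} for $s\ge s_0$, and use \eqref{moment} for $s\le s_0$. We obtain
\begin{equation}
 \int_0^t\E\|F_s\|^2\dd s\le C\kappa\Big(s_0+\frac tn+\frac{\ell^2}{L^2s_0}\Big)\le C\kappa(1+t)L^{-1/2}.\label{repl}
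\end{equation}

\emph{Comparison.}
Let $(\Theta\phi)(x)$ be the average of $\phi$ over $x+Q$. The operator $\Theta$ commutes with $A$ and has squared Hilbert--Schmidt norm $N/n$. In the Fourier basis one sees that $\|\Theta\phi-\phi\|_*\le C(\ell/L)\|\phi\|$.

The drift of $\Theta\phi_s$ is $-A(\sigma(\Theta\phi_s)+F_s)$. For $v_s=\Theta\phi_s-\Psi_s\psi$, It\^o's formula gives
\[
 \frac{\mathrm d}{\mathrm ds}\E\|v_s\|_*^2\le-2a_-\E\|v_s\|^2-2\E\langle v_s,F_s\rangle+\frac2n\le\frac{\E\|F_s\|^2}{2a_-}+\frac2n.
\]
Integrate and insert \eqref{repl}. Both $\|v_0\|_*^2$ and $\E\|\Theta\phi_t-\phi_t\|_*^2$ are at most $C\kappa\ell^2/(L^2s_0)\le C\kappa L^{-1/2}$. This proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{ThLin}}
We first show that solutions of \eqref{lin} depend continuously on the coefficient, uniformly in $L$.

\begin{lemma}\label{LemMeyers}
There is $\alpha\in(0,1)$ such that for all coefficients $a,a'$ with values in $[a_-,a_+]$, all $g\in\Hs$, and $0\le s\le t$,
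\[
 \|U^a_{s,t}g-U^{a'}_{s,t}g\|_*\le C(1+t)\,\|a-a'\|_{L^2([s,t]\times\Tor)}^\alpha\|g\|_\infty .
\]
\end{lemma}
\begin{proof}[Proof:]
Put $(\mathcal{R}f)_\tau=\int_s^\tau a_+Ae^{-a_+(\tau-\tau')A}f_{\tau'}\dd\tau'$. By Plancherel's theorem, $\mathcal R$ has norm at most one on $L^2([s,t]\times\Tor)$.

Lamberton's theorem \cite{Lamberton} states that an analytic semigroup on $L^2$ which is contractive on every $L^p$, $1\le p\le\infty$, has maximal regularity. That is, the associated operator $\mathcal R$ is bounded on space-time $L^p$ for $1<p<\infty$. The bound is uniform in $L$ and $t-s$, as one sees by rescaling time and applying the theorem to direct sums. By interpolation between $L^2$ and $L^4$, there is $p>2$ for which $(1-a_-/a_+)\|\mathcal R\|_{L^p\to L^p}\le1-c$.

By Duhamel's formula, $w_\tau=U^a_{s,\tau}g$ satisfies
\[
 w=e^{-a_+(\cdot-s)A}g+\mathcal{R}\big((1-a/a_+)w\big).
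\]
Hence $\|w\|_{L^p}\le C(1+t)\|g\|_\infty$.

The difference $v=w-U^{a'}g$ solves $\partial_\tau v=-A(a'v+(a-a')w)$, so $\partial_\tau\|v\|_*^2\le\|(a-a')w\|^2/(2a_-)$. Let $1/q=1/2-1/p$. H\"older's inequality gives $\|v_t\|_*\le C\|a-a'\|_{L^q}\|w\|_{L^p}$. Since $a-a'$ is bounded, the lemma holds with $\alpha=2/q$.
\end{proof}

Next, we differentiate the hydrodynamic limit with respect to the initial state.

\begin{lemma}\label{LemTangent}
In the notation of Th.~\ref{ThLin}, let $U=U^{V''(\phi)}$. For every deterministic $g\in\Hs$,
\[
 \int_0^t\E\|U_{\tau,t}g-\bar U_{\tau,t}g\|_*\dd\tau\le C(1+t)^2L^{-\alpha/8}\|g\|_\infty .
\]
\end{lemma}
\begin{proof}[Proof:]
Let $\|g\|_\infty=1$ and $\varepsilon=L^{-1/8}$. Consider the difference quotients
\[
 X=\frac{\Phi_{\tau,t}(\phi_\tau+\varepsilon g)-\phi_t}{\varepsilon},\qquad\bar X=\frac{\Psi_{t-\tau}(u_\tau+\varepsilon g)-u_t}{\varepsilon}.
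\]
We have $X=U^{a'}_{\tau,t}g$, where $|a'-V''(\phi)|$ is at most a constant times the difference of the two trajectories. By \eqref{energy}, $\|a'-V''(\phi)\|_{L^2([\tau,t]\times\Tor)}\le C\varepsilon$. Lem.~\ref{LemMeyers} gives $\|X-U_{\tau,t}g\|_*\le C(1+t)\varepsilon^\alpha$. Since $D$ is Lipschitz, the same bound holds for $\|\bar X-\bar U_{\tau,t}g\|_*$.

Because $\Psi$ is a contraction,
\[
 \varepsilon\|X-\bar X\|_*\le\|(\Phi_{\tau,t}-\Psi_{t-\tau})(\phi_\tau+\varepsilon g)\|_*+\|\phi_\tau-u_\tau\|_*+\|\phi_t-u_t\|_*.
\]
The flow $\Phi_{\tau,t}$ is independent of $\phi_\tau$. By Lem.~\ref{LemHydro}, the right-hand side has expectation at most $C(1+t)^{1/2}L^{-1/4}(1+\E\|\phi_\tau\|^2)^{1/2}$. Integrate over $\tau$ and use \eqref{moment}.
\end{proof}

\textit{Proof of Th.~\ref{ThLin}:}
Put $b=(d+4)/\alpha$ and $c_0=\alpha/(16d+64)$. Write $\mathrm{av}$ for the average over $\tau\in[s,s+\delta^2]$. Let $\Pi_1$ project onto the modes in $\Hs$ with eigenvalue at most $\delta^{-4}$. Its range has an $\Hs$-orthonormal basis of at most $C\delta^{-2d}$ sines and cosines, each bounded by $C\delta^{-2}$. In particular, $\|\Pi_1w\|_\infty\le C\delta^{-d-2}\|w\|_*$.

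Summing Lem.~\ref{LemTangent} over this basis, we get for the operator norm on $\Hs$
\[
 \E\,\mathrm{av}\|(U_{\tau,t}-\bar U_{\tau,t})\Pi_1\|\le C\delta^{-2d-6}L^{-\alpha/8}\le C\delta^2 .
\]
Take the event on which this average is at most $\delta$. By Markov's inequality it has probability at least $1-C\delta$.

Let $\chi,\chi'$ be as in the theorem. Their difference $w$ solves \eqref{lin} with some coefficient $a'$. Apply \eqref{energy} to the difference between each of the two trajectories and $\phi$. This gives $\|a'-V''(\phi)\|_{L^2([s,t]\times\Tor)}\le C\delta^b$. Now decompose
\begin{align*}
 w_t-\bar U_{\tau,t}w_\tau={}&(U^{a'}_{\tau,t}-\bar U_{\tau,t})(1-\Pi_1)w_\tau\\
 &+(U^{a'}_{\tau,t}-U_{\tau,t})\Pi_1w_\tau+(U_{\tau,t}-\bar U_{\tau,t})\Pi_1w_\tau .
\end{align*}
The first term has norm at most $2\delta^2\|w_\tau\|$, and $\mathrm{av}\|w_\tau\|\le C\delta^{-1}\|w_s\|_*$ by \eqref{energy}. By Lem.~\ref{LemMeyers}, the second has norm at most $C\delta^{\alpha b-d-3}\|w_s\|_*=C\delta\|w_s\|_*$. On our event, the third has average norm at most $\delta\|w_s\|_*$. Therefore
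\begin{equation}
 \|w_t-\mathrm{av}\,\bar U_{\tau,t}w_\tau\|_*\le C\delta\|w_s\|_*.\label{avg}
\end{equation}
This is \eqref{lin1} with $g=\mathrm{av}\,\bar U_{\tau,s+\delta^2}w_\tau$, and $\|g\|_*\le\|w_s\|_*$ by contraction.

Finally, let $\psi$ be the constant $m$. Then $\bar U_{\tau,t}=e^{-(t-\tau)D(m)A}$ and
\[
 \partial_\tau(\bar U_{\tau,t}w_\tau)=Ae^{-(t-\tau)D(m)A}\big((D(m)-a')w_\tau\big).
\]
For $\tau\le s+\delta^2$ we have $t-\tau\ge(t-s)/2$, so this has $\Hs$-norm at most $C(t-s)^{-1/2}\|w_\tau\|$. By \eqref{energy}, $\int_s^{s+\delta^2}\|w_\tau\|\dd\tau\le C\delta\|w_s\|_*$. Together with \eqref{avg}, this proves \eqref{lin2}.\hfill$\Box$

\end{document}
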